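\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\EM}{EM}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Forecasting the Conflict Ratio of Optimistic Parallelization\\
on Arbitrary Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of optimistic parallelization of Versaci and Pingali, a scheduler
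launches $m$ uniformly random nodes of an unknown conflict graph, and a greedy
independent set of them commits. The expected fraction that aborts is the
conflict ratio. To allocate processors, one would like to know this ratio for a
batch size $M>m$ before trying it. How far ahead can one see from the conflicts
inside a single batch?

We answer this question for a fixed graph on $n$ nodes and $2\le m\le n/2$, with
no assumption on the edges. Forecasts with vanishing additive error exist if and
only if $M=o(m\log m)$. We determine the exponent of the optimal worst-case
error, and it is the same for arbitrary graphs as for disjoint unions of
cliques. In particular, the expected size of the random greedy maximal
independent set of any graph can be estimated within $\eps n$ from one random
induced subgraph on $O_\eps(n/\log n)$ nodes. Finally, we consider controllers
that must reach the target number $\mu$ of processors without exceeding the
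target ratio by more than a fixed margin, batches of constant size excepted. We
show that $(\frac12+o(1))\log\mu/\log\log\mu$ steps suffice with any fixed
confidence, and that the constant $\frac12$ is optimal as the confidence tends
to one.
\end{abstract}

\noindent{\bf Keywords}: Optimistic parallelization, Processor allocation,
Random greedy independent set, Subgraph sampling, Unseen species.

\section{Introduction}

An optimistic runtime starts many tasks at once and rolls back those that
interfere. With too few tasks it leaves parallelism unused, and with too many it
throws most of its work away. Versaci and Pingali~\cite{VP} model this trade-off
by a \emph{conflict graph} and its \emph{conflict ratio} $\bar r(m)$, the
expected fraction of aborts among $m$ random tasks. They prove that $\bar r$ is
non-decreasing and that unions of equal cliques maximize it for a given size and
average degree. Their controller extrapolates $\bar r$ linearly, on experimental
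grounds. They also observe that the \emph{available parallelism}
of~\cite{Kulkarni}, the expected size of a maximal independent set, does not
determine how a small batch behaves. We ask the converse question: \emph{what
does a small batch reveal about larger ones?}

When the graph is a disjoint union of cliques, the number of commits is the
number of cliques hit, and the question is a classical one. Forecasting from $m$
to $M$ nodes out of $n$ is then a version of the \emph{unseen species} problem
if $n\gg M$~\cite{GT,OSW}, and of the \emph{distinct elements} problem if
$M=n$~\cite{VV,WY}. In both problems the horizon has order $m\log m$. Polyanskiy
and Wu~\cite{PW} found the optimal errors up to logarithmic factors.
Eriksson~\cite{Eriksson} sharpened the upper bound for species and extended it
to observations that are sets of bounded size.

These results rely on the partition of the population into species. A general
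conflict graph has no such partition, and one early task can change the outcome
of all the others. Klusowski and Wu~\cite{KW} studied another extension of the
number of cliques, the number of connected components. They showed that it
cannot be estimated from a vanishing fraction of the nodes if high degrees or
long induced cycles are allowed, and their positive results concern chordal
graphs. The size of a random greedy independent set can be estimated in
sublinear time~\cite{YYI,MT}, but by adaptive queries to the graph, which a
scheduler launching random batches does not make.

We show that for the conflict ratio no restriction on the graph is needed. Our
contributions are the following.

\begin{itemize}
\item We write the expected number of commits of any graph as a non-negative
  combination of those of cliques. We then prove that deleting one node has a
  subpolynomial effect on this quantity even at \emph{complex} sampling rates
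  $t$ with $|1-t|\le1-\eps$. This is the main technical result
  (Section~\ref{sec:cliques}).
\item For $2\le m\le n/2$ and $m\le M\le n$, we determine the exponent of the
  optimal error in forecasting $\bar r(M)$ from the subgraph induced by one
  batch of size $m$. The horizon has order $m\log m$ on the class of all graphs
  (Section~\ref{sec:forecast}).
\item For a fixed graph, we give a controller that reaches its target $\mu$
  without overshoot in $(\frac12+o(1))\log\mu/\log\log\mu$ steps, except with a
  prescribed probability $\delta$. We prove a lower bound that matches it as
  $\delta\to0$ (Section~\ref{sec:control}).
\end{itemize}

\section{Modeling Batches and Observations}

Let $G$ be a simple graph on $n$ nodes. A \emph{run} scans the nodes in some
order. A node \emph{commits} if it has no earlier committed neighbor, and
\emph{aborts} otherwise. A \emph{batch} of size $m$ consists of the first $m$
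nodes of a uniformly random order. As in~\cite{VP}, $\EM_m(G)$ is the expected
number of commits in a batch, and
\[
 \bar r(m)=1-\EM_m(G)/m .
\]
The runtime knows $n$ and sees the subgraph induced by each batch it launches.
This is more than the controller of~\cite{VP} uses, since that controller only
counts aborts. As in the design of that controller, $G$ does not change between
batches.

It is convenient to generate the order by independent arrival times, uniform in
$[0,1]$. Let $F_G(t)$ be the expected number of commits up to time $t$:
\[
 F_G(t)=\sum_{m=0}^n\binom nm t^m(1-t)^{n-m}\EM_m(G).
\]
This is a polynomial, and we will evaluate it on the disc
$D=\{t\in\mathbb C:|1-t|\le1\}$. The increments of $\EM_m$ lie in $[0,1]$ and
$\Bin(n,M/n)$ has variance at most $M$, so
\begin{equation}\label{eq:binomial}
 |F_G(M/n)-\EM_M(G)|\le\sqrt M .
\end{equation}
Logarithms are natural and $0^0=1$. The letters $c,C$ denote positive constants
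that may change from line to line. They may depend on parameters declared fixed,
but never on the graph or on $n,m,M$.

\subsection{Forecasting and Control Goals}\label{sec:goals}

A \emph{forecast} $\hat r(M)$ is a possibly randomized function of the
observation of one batch of size $m$. Our first goal is to determine
\[
 \risk(n,m,M)=\inf_{\hat r}\ \max_{G}\
 \bigl(\E(\hat r(M)-\bar r(M))^2\bigr)^{1/2},
\]
where $G$ ranges over all graphs on $n$ nodes.

For the second goal, fix a target $\rho$ and a ceiling $\rho'$ with
$0<\rho<\rho'<1$, and let
\[
 \mu=\max\{m\le n:\bar r(m)\le\rho\}.
\]
A \emph{controller} launches one fresh batch per step and chooses its size from
the past observations, possibly at random. Its \emph{rise time} is the first
step at which the size is at least $\mu$. It \emph{overshoots} if it ever
launches a batch of size $m>m_0$ with $\bar r(m)>\rho'$. Here $m_0$ is a
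constant of the controller, independent of $G$ and $n$. We want the least rise
time that is possible when overshoot has small probability.

\begin{remark}
Some exemption for small batches is necessary. Batches of size one reveal
nothing, and a complete graph already has $\bar r(2)=1/2$.
\end{remark}

\section{Comparing Graphs with Cliques}\label{sec:cliques}

In this section we show that two properties of unions of cliques persist in all
graphs: the form of the mean and, in a weaker sense, the small effect of a
single node. A clique of size $s$ is hit by a batch with probability
$1-\binom{n-m}{s}/\binom ns$, and these functions turn out to be sufficient.

\begin{theorem}\label{thm:mixture}
For every graph $G$ on $n\geq1$ nodes there are $c_1,\dots,c_n\ge0$ with
$\sum_s sc_s=n$ such that, for all $m\le n$ and all $t$,
\[
 \EM_m(G)=\sum_s c_s\left(1-\frac{\binom{n-m}s}{\binom ns}\right),
 \qquad F_G(t)=\sum_s c_s\bigl(1-(1-t)^s\bigr).
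\]
\end{theorem}

The proof uses the influence sets of Censor-Hillel, Haramaty and
Karnin~\cite{CHK}. Fix an order and a node $v$. If $v$ aborts, let
$W_v=\emptyset$. Otherwise repeat the run with $v$ marked as \emph{held} instead
of committed. In this rerun, any other node aborts if it has an earlier
committed neighbor. Failing that, it is held if it has an earlier held neighbor,
and it commits if it has none. Let $W_v$ be the set of held nodes. The next
lemma is an explicit form of the invariance property in
\cite[Claims 4 and 5]{CHK}.

\begin{lemma}\label{lem:influence}
Let $v\in S$. Then $W_v=S$ if and only if
\begin{itemize}
\item[(a)] $v$ is first in $S$, and every other node of $S$ has an earlier
  neighbor in $S$; and
\item[(b)] the run on $G-S$ commits no neighbor of $S$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose $W_v=S$. Then (a) is immediate. In the rerun, a node outside $S$ commits
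exactly when it has no earlier committed neighbor. So the committed nodes are
those of the run on $G-S$. No edge joins a held node to a committed one, as one
sees from its later endpoint. This gives (b).

Conversely, assume (a) and (b), and let $I$ be the set committed by the run on
$G-S$. The runs on $G$ and $G-S$ agree before $v$, so $v$ commits by (b). Now
follow the rerun by induction along the order. A node of $S\setminus\{v\}$ has
no neighbor in $I$ and an earlier one in $S$, so it is held. A node of $I$ has
no neighbor in $I\cup S$, so it commits. Every other node has an earlier
neighbor in $I$, so it aborts.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:mixture}]
By Lemma~\ref{lem:influence}, the event $W_v=S$ depends only on the relative
orders inside $S$ and outside $S$. Conditioned on it, the set of positions of
$S$ and the set of arrival times of $S$ keep their unconditional laws, and $v$
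takes the first of them. Summing over $S$ and $v$ gives both formulas with
$c_s=\sum_v\Pr[|W_v|=s]$. In particular,
\begin{equation}\label{eq:rep}
 F_G(t)=\E\sum_v\bigl(1-(1-t)^{|W_v|}\bigr).
\end{equation}
Finally, $\EM_1(G)=1$ gives $\sum_s sc_s=n$.
\end{proof}

\begin{example}
The path on three nodes has $(c_1,c_2,c_3)=(1,0,2/3)$. On average it behaves
like one isolated node together with two thirds of a triangle.
\end{example}

\begin{corollary}\label{cor:shape}
For every graph, $|F_G(t)|\le n|t|$ on $D$, and $\bar r$ is non-decreasing and
concave.
\end{corollary}

Monotonicity is Prop.~1 of~\cite{VP}. Concavity appears without proof in a
commented-out line of the arXiv source of that paper.

\begin{proof}
On $D$ we have $|1-(1-t)^s|\le s|t|$, which gives the first claim. Let
\[
 q(i)=\EM_i(G)-\EM_{i-1}(G)=\sum_s c_s\binom{n-i}{s-1}\Big/\binom ns .
\]
By Pascal's rule, the forward differences satisfy $(-1)^k\Delta^kq(i)\ge0$ for
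$i+k\le n$. Put $a=1-\bar r$, so that $q(i)=ia(i)-(i-1)a(i-1)$. Induction on $k$
gives
\[
 \Delta^kq(i)=(i+k)\Delta^ka(i)-(i-1)\Delta^ka(i-1).
\]
Multiply by $i^{(k)}=i(i+1)\cdots(i+k-1)$ and sum over $1\le i\le m$. The right
side telescopes to $m^{(k+1)}\Delta^ka(m)$. Hence $(-1)^k\Delta^ka\ge0$, and we
take $k=1,2$.
\end{proof}

\subsection{Analysis of the Worst-Case Sensitivity}

Deleting a node changes $F_G(t)$ by at most $1$ for real
$t\in[0,1]$~\cite{CHK}. For a union of cliques the change is at most $2$ on all
of $D$. Our forecast needs a bound of the second kind for every graph.

\begin{theorem}\label{thm:stable}
Fix $\eps\in(0,1)$. For every graph $H$ on $N$ nodes, every node $w$ and every
complex $t$ with $|1-t|\le1-\eps$,
\[
 |F_H(t)-F_{H-w}(t)|\le\exp\bigl(C\sqrt{\log 2N}\bigr).
\]
\end{theorem}

The plan is to stop the run at the real time $\eps$ and to use~\eqref{eq:rep} on
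what remains. Let $I$ be the set committed by time $\eps$. The \emph{residual
graph} $R$ is induced by the nodes that have not arrived and have no neighbor in
$I$. Define $I',R'$ in the same way for $H-w$, with the same arrival times.

We need three lemmas. The first is a stopped version of the main theorem
of~\cite{CHK}, and its proof follows \cite[Lemma 3]{Shaikh}.

\begin{lemma}\label{lem:one}
Identifying $R,R'$ with their node sets,
$\E(|I\triangle I'|+|R\triangle R'|)\le1$.
\end{lemma}

\begin{proof}
We use induction on $N$, for all $\eps$ at once. If no node arrives by time
$\eps$, the sum is $1$. Otherwise condition on the first arrival time. The node
$x$ arriving then is uniform, and the other times are independent and uniform in
the remaining interval. Let $d$ be the degree of $w$.

If $x\ne w$ is not adjacent to $w$, the runs continue on two smaller graphs
differing by $w$, so the expectation is at most $1$. If $x$ is one of the $d$
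neighbors of $w$, the runs coincide and the sum is $0$. If $x=w$, the runs
continue on two smaller graphs differing by $d$ nodes. By induction and the
triangle inequality, the expectation is then at most $1+d$. The average over $x$
is at most $1$.
\end{proof}

Let $\nu_\ell(Q,x)$ be the number of induced paths with $\ell$ edges that start
at $x$ in a graph $Q$, and put
\[
 \Lambda(Q,x)=2\sum_{\ell\ge0}\frac{2^\ell}{\ell!}\,\nu_\ell(Q,x).
\]
The second lemma adapts the usual counting of monotone paths (see,
e.g.,~\cite{KMMS}).

\begin{lemma}\label{lem:local}
For $z\in D$ and $x\in Q$, we have $|F_Q(z)-F_{Q-x}(z)|\le\Lambda(Q,x)$.
\end{lemma}

\begin{proof}
Use~\eqref{eq:rep} for both graphs, with the same times and with
$W_x=\emptyset$ in $Q-x$. Let $\mathrm{Up}(v)$ be the set of nodes reached from
$v$ by paths of $Q$ with increasing times, including $v$. In both graphs
$W_v\subseteq\mathrm{Up}(v)$. The state of a node is determined by those of its
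earlier neighbors. So deleting $x$ changes no state outside $\mathrm{Up}(x)$,
either in the run or in the rerun at a node $v\notin\mathrm{Up}(x)$. Thus $W_v$
can change only if $\mathrm{Up}(v)$ meets $\mathrm{Up}(x)$.

In that case there is a walk from $x$ to $v$ whose times first increase and then
decrease, either part possibly being empty. Shortcutting a repeated node or a
chord preserves this property, so a shortest such walk is an induced path. A
given path with $\ell$ edges has the property with probability
$2^\ell/(\ell+1)!$. Each affected term of~\eqref{eq:rep} changes by at most $2$.
\end{proof}

It is known that $R$ has maximum degree $O(\eps^{-1}\log N)$ with high
probability~\cite{BFS}. That only gives $\Lambda\le N^{O(1/\eps)}$, which is too
weak. The third lemma shows that the degrees cannot stay so large along a path.

\begin{lemma}\label{lem:paths}
If $H$ has at most $N$ nodes, then with probability at least $1-1/N$ every
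$x\in R$ satisfies $\Lambda(R,x)\le\exp(C\sqrt{\log2N})$.
\end{lemma}

\begin{proof}
Call a sequence $(x_0,\dots,x_j)$ of distinct nodes \emph{connected} if each
node after the first is adjacent to an earlier one. Let $h_j(x)$ count these
sequences in $R$ with $x_0=x$, and let
\[
 Z_x=\sum_{j\ge0}\frac{\eps^j}{j!}\,h_j(x).
\]

\paragraph{A bound on $Z_x$.}
Let $A_S(t)$ be the probability that the run on $H-S$ commits no neighbor of $S$
by time $t$. It is a polynomial in $t$. Let $\partial S$ be the set of neighbors
of $S$ outside $S$. Splitting according to the first node of $\partial S$ to
commit gives
\[
 1-A_S(t)=\sum_{y\in\partial S}\int_0^tA_{S\cup\{y\}}(\tau)\,d\tau .
\]
These are the classical rate equations of random sequential
adsorption~\cite{FP,PS}. By iteration, $(-1)^jA_{\{x\}}^{(j)}$ is the sum of
$A_{\{x_0,\dots,x_j\}}$ over the connected sequences of $H$ starting at $x$.
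Also $\Pr[S\subseteq R]=(1-\eps)^{|S|}A_S(\eps)\le A_S(\eps)$. Taylor's formula
now gives
\[
 \E Z_x\le\sum_j\frac{(-\eps)^j}{j!}A^{(j)}_{\{x\}}(\eps)=A_{\{x\}}(0)=1 .
\]
With probability at least $1-1/N$, therefore, $Z_x\le N^2$ for all $x$. We
assume this from now on.

\paragraph{From $Z_x$ to paths.}
Fix $x\in R$ and $\ell\ge1$, and suppose $\nu_\ell(R,x)=q^\ell>0$. For an
induced path $(x_0,\dots,x_\ell)$ from $x$ and for $0\le i<\ell$, let $B_i$ be
the set of $y\in R$ such that $(x_0,\dots,x_i,y)$ is an induced path. Growing a
path by uniform choices shows that the products $\prod_i|B_i|^{-1}$ sum to at
most $1$ over all paths. So some path has $\prod_i|B_i|\ge q^\ell$, and hence
$\sum_i|B_i|\ge\ell q$.

The sets $B_i$ are pairwise disjoint, because the nodes of $B_i$ are adjacent to
$x_i$ and those of later sets are not. Moreover $B_i$ meets the path only in
$x_{i+1}$. This path thus has $b\ge\ell(q-1)$ outside neighbors in $R$.
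Appending any $j$ of them, in any order, gives a connected sequence. Using
$(\ell+j)!\le2^{\ell+j}\ell^\ell j!$, we get
\[
 N^2\ge Z_x\ge\sum_j\binom bj\frac{j!\,\eps^{\ell+j}}{(\ell+j)!}
 \ge\Bigl(\frac{\eps}{2\ell}\Bigr)^{\ell}
    \Bigl(1+\frac\eps2\Bigr)^{\ell(q-1)} .
\]
Taking logarithms gives $q\le C(\ell^{-1}\log2N+\log2\ell)$. Consequently
\[
 \Lambda(R,x)\le2+2\sum_{\ell\ge1}\frac{(C\log2N)^\ell}{(\ell!)^2}
 +2\sum_{\ell\ge1}\frac{(C\log2\ell)^\ell}{\ell!}.
\]
The last series converges, and $\sum_\ell y^\ell/(\ell!)^2\le e^{2\sqrt y}$ for
$y\ge0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:stable}]
Write $t=\eps+(1-\eps)z$, so that $z\in D$. We have
\[
 F_H(t)-F_{H-w}(t)=\E\bigl[\,|I|-|I'|+F_R(z)-F_{R'}(z)\bigr].
\]
For $z\in[0,1]$ this follows by conditioning on the runs up to time $\eps$. Both
sides are polynomials, so it holds for all $z$.

Let $\Lambda_0\ge1$ be the bound of Lemma~\ref{lem:paths}. With probability at
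least $1-2/N$ it holds in both $R$ and $R'$, and then also in all their induced
subgraphs. Pass from each of $R,R'$ to $R\cap R'$ one node at a time.
Lemma~\ref{lem:local} gives $|F_R(z)-F_{R'}(z)|\le\Lambda_0|R\triangle R'|$. On
the remaining event the difference is at most $4N$, by Cor.~\ref{cor:shape}. By
Lemma~\ref{lem:one}, the total is at most $\Lambda_0+8$.
\end{proof}

\section{Forecasting the Conflict Ratio}\label{sec:forecast}

Throughout this section $2\le m\le n/2$, $m\le M\le n$, and
\[
 \gamma=\min\left\{\frac12,\ \frac{m(2n-M)}{2M(n-m)}\right\}.
\]

\begin{theorem}\label{thm:forecast}
For every $\eta\in(0,1)$ there are $c,C>0$ such that, whenever $2\le m\le n/2$
and $m\le M\le n$,
\[
 c\,m^{-(1+\eta)\gamma}\le\risk(n,m,M)\le C\,m^{-(1-\eta)\gamma}.
\]
The lower bound holds even if $G$ is known to be a disjoint union of cliques.
\end{theorem}

The cases $n\to\infty$ and $M=n$ give the two exponents found for cliques
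in~\cite{PW}, where the lower-order factors are more precise. The new point is
that the same exponent is attained on all graphs.

\begin{corollary}
In the range above, $\risk(n,m,M)\to0$ if and only if $M/(m\log m)\to0$.
Moreover, let $m^*$ be the least batch size from which $\EM_n(G)$ can be
estimated for all $G$ with root mean square error $\eps n$. Then
$m^*=\Theta(n/\log n)$ for each sufficiently small fixed $\eps$, and
\[
 m^*=(2+o(1))\,\frac{n\log(1/\eps)}{\log n}
 \qquad\text{if $\eps\to0$ and $\eps=n^{-o(1)}$.}
\]
\end{corollary}

\begin{proof}
The first claim follows from $m/(2M)\le\gamma\le2m/M$. For $M=n$ and
$m\sim\alpha n\log(1/\eps)/\log n$, with $\alpha$ fixed, we have
$\gamma\log m\sim(\alpha/2)\log(1/\eps)$. The other claims follow, since $\risk$
is non-increasing in $m$.
\end{proof}

Both halves of Thm.~\ref{thm:forecast} use complex analysis, as
do~\cite{PW,Eriksson}. We put
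\[
 P=M/n,\qquad u(t)=1/t-1/2 .
\]
The map $u$ sends $D$ to the closed right half-plane, and
$2\gamma=\min\{1,u(P)/u(2m/n)\}$. The upper bound is contained in the following
statement, which treats all $M$ at once.

\begin{proposition}\label{prop:upper}
Fix $\eta\in(0,1)$. There is a forecast with the following property. For every
$G$ there is a random variable $Z\ge0$ with $\E Z^2\le Cm^{-c}$ such that
\[
 |\hat r(M)-\bar r(M)|\le(2+Z)\,m^{-(1-\eta)\gamma}
 \qquad\text{for all } M\in\{m,\dots,n\}.
\]
\end{proposition}

\begin{proof}
Fix $\eps\in(0,1/4]$ so small that $(1-2\eps)\theta^2\ge1-\eta$, where
$\theta=(1-\eps)/(1+\eps)$. Let $p=(1-\eps)m/n$ and draw $K\sim\Bin(n,p)$. Let
$H$ be induced by the first $K$ nodes of the random order. Then $H$ contains
each node independently with probability $p$, and it is observed if $K\le m$. If
$K>m$, which has probability at most $e^{-cm}$, we output $0$.

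\paragraph{Estimation on a small disc.}
Sampling twice shows that $\E F_H(z)=F_G(pz)$ for $z\in[0,1]$, and hence for all
$z$. Let $H+w$ and $H-w$ be the sample with $w$ included and excluded. For
$|1-z|\le1-\eps^2$, the Efron--Stein inequality, Thm.~\ref{thm:stable} and
Jensen's inequality give
\begin{align}
 \E|F_H(z)-F_G(pz)|^2
 &\le p\sum_{w\in G}\E|F_{H+w}(z)-F_{H-w}(z)|^2\notag\\
 &\le Cnp\,\E(K+1)^{\eps/2}\le Cm^{1+\eps/2}.\label{eq:variance}
\end{align}

Let $\alpha=\eps/(1+\eps)$ and introduce the coordinate
\[
 \zeta=\frac{1-\alpha v}{1+\alpha v},\qquad v=\frac{u(t)}{u(2p)} .
\]
It maps $D$ onto the closed unit disc. The preimage of $\{|\zeta|\le\theta\}$ is
a disc symmetric about the real axis, whose real diameter is given by
$1+\eps\le v\le(1+\eps)/\eps^2$. On this diameter $z=t/p=2/(p+(1-p)v)$ lies in
$[\eps^2,2-\eps^2]$, because $p\le1/2$. So on the whole preimage
\eqref{eq:variance} applies and $|z|\ge\eps^2$. Expand
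\[
 f(\zeta)=\frac{F_G(t)}{nt}=\sum_{j\ge0}a_j\zeta^j,\qquad
 \frac{F_H(t/p)}{nt}=\sum_{j\ge0}\hat a_j\zeta^j .
\]
Parseval's identity on $|\zeta|=\theta$ yields
\[
 \sum_j\theta^{2j}\E|\hat a_j-a_j|^2\le Cm^{-1+\eps/2}.
\]
Let $L=O(\log m)$ be the least integer with $\theta^L\le m^{\eps-1/2}$, and let
$Y=\sum_{j<L}\theta^{j-L}|\hat a_j-a_j|$. By Cauchy--Schwarz,
$\E Y^2\le CLm^{-3\eps/2}\le Cm^{-\eps}$.

\paragraph{Extrapolation.}
Let $\omega=u(P)/u(2p)$. Then $2\theta\gamma\le\omega\le3$, since
$u(2p)\le u(2m/n)/\theta$ and $P\ge p$. The point $t=P$ has coordinate
$\xi=(1-\alpha\omega)/(1+\alpha\omega)\in(0,1)$. We use the weights of
Babenko's approximation method~\cite{Babenko} and define
\[
 \hat r(M)=1-\sum_{j<L}(\xi^j-\xi^{2L-j})\,\hat a_j .
\]
Replacing every $\hat a_j$ by $a_j$ changes this by at most
$\max(\xi,\theta)^LY$. Next,
\[
 f(\xi)-\sum_{j<L}(\xi^j-\xi^{2L-j})a_j=\xi^L\sum_{j\ge0}\xi^{|j-L|}a_j .
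\]
The last sum is the Poisson integral at $\xi$ of $\zeta^{-L}f(\zeta)$ over the
unit circle. Its modulus is at most $1$, because $|f|\le1$ by
Cor.~\ref{cor:shape}. By~\eqref{eq:binomial}, $f(\xi)$ is within $m^{-1/2}$ of
$1-\bar r(M)$. For $K\le m$ the error is thus at most
$m^{-1/2}+(1+Y)\max(\xi,\theta)^L$.

Finally, $\xi\le e^{-2\alpha\omega}$ and
$e^{-2\alpha/\theta}\le\theta\le e^{-2\alpha}$. Hence
\[
 \max(\xi,\theta)^L\le\theta^{L\theta\min(1,\omega)}
 \le\theta^{2L\theta^2\gamma}\le m^{-(1-\eta)\gamma}.
\]
The claim holds with $Z=Y+\sqrt m\,\mathbf 1[K>m]$.
\end{proof}

\begin{remark}
The exact polynomial $F_H$ is not needed. Averaging the sum in~\eqref{eq:rep}
over $m$ independent orders of $H$ adds at most $4\E K^2/m=O(m)$
to~\eqref{eq:variance}. The forecast then takes polynomially many arithmetic
operations in $m$.
\end{remark}

\subsection{Analysis of the Worst-Case Error}

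We now prove the lower bound in Thm.~\ref{thm:forecast}. All random graphs below
have uniformly random node labels.

\begin{proposition}\label{prop:root}
Even for unions of cliques, $\risk(n,m,M)\ge(96m)^{-1/2}$.
\end{proposition}

\begin{proof}
Take a clique on $k$ nodes and $n-k$ isolated nodes, with $k$ uniform in
$\{0,\dots,n\}$. Let $r_k$ be the value of $\bar r(M)$. Moving a node into the
clique adds one abort exactly when the batch contains it and another clique
node. So $r_{k+1}-r_k\ge k/(n(n-1))$, and $r_k-r_{n-k}$ has increments at least
$1/n$.

Reveal which batch nodes are in the clique. Their number $J$ is sufficient for
$k$ and is uniform in $\{0,\dots,m\}$. Laplace's rule gives
$\E[k\mid J]=J+(n-m)(J+1)/(m+2)$, and hence
\[
 \E\Var(k\mid J)=\frac{(n+2)(n-m)}{6(m+2)} .
\]
Let $k'$ be a conditionally independent copy of $k$ given $J$. Then
\[
 |k-k'|/n\le|r_k-r_{k'}|+|r_{n-k}-r_{n-k'}|,
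\]
and the two terms on the right have the same law. Therefore
\[
 \risk^2\ge\E\Var(r_k\mid J)\ge\frac{\E\Var(k\mid J)}{4n^2}\ge\frac1{96m}.
 \qedhere
\]
\end{proof}

For smaller $\gamma$ we use two priors that are hard to tell apart, as
in~\cite{VV,WY,PW}. The next lemma will also serve in
Section~\ref{sec:control}.

Given a graph $Q$ and summable intensities $\lambda=(\lambda_s)_{s\ge1}$, we
build a random graph $G(Q,\lambda)$. Take the disjoint union of $Q$ and of
independent $\mathrm{Poisson}(\lambda_s)$ numbers of cliques of each size $s$.
Add one \emph{filler} clique to reach $n$ nodes. If there are already more than
$n$ nodes, take $K_n$ instead.

Suppose each node is kept with probability $p$. The numbers of Poisson cliques
that keep exactly $j$ nodes, for $j\ge1$, are independent Poisson variables.
Their means $\tilde\lambda_j$ are given by
\[
 \sum_{j\ge0}\tilde\lambda_jy^j=\sum_s\lambda_s(1-p+py)^s .
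\]
We write $\Pi_p(\lambda)$ for their joint law.

\begin{lemma}\label{lem:priors}
Fix $\kappa\in(0,1/3)$. Let $Q$ have at most $\kappa n$ nodes, and suppose
\[
 \sum_s s\lambda^+_s=\sum_s s\lambda^-_s\le(1-3\kappa)n,\qquad
 \sum_s s^2\lambda_s^\pm\le V,\qquad m/n<p\le0.6 .
\]
The total variation distance between the observations of a batch of size $m$ in
$G(Q,\lambda^+)$ and in $G(Q,\lambda^-)$ is at most
\[
 d_{TV}\bigl(\Pi_p(\lambda^+),\Pi_p(\lambda^-)\bigr)
 +C\sqrt{\frac{p(V+1)}n}+\frac{2np}{(np-m)^2}.
\]
\end{lemma}

\begin{proof}
A batch can be drawn from a sample of rate $p$ whenever the sample has at least
$m$ nodes. By Chebyshev's inequality, this reduction costs the last term.

The sample is determined, up to isomorphism, by its part in $Q$, the Poisson
counts above, and the number of sampled filler nodes. Let $\Sigma$ be the total
size of the Poisson cliques, so that $\Var\Sigma\le V$. Except with probability
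$\sqrt V/(\kappa n)\le C\sqrt{pV/n}$, we have $\Sigma\le\E\Sigma+\kappa n$, and
the filler has at least $\kappa n$ nodes. For $b\ge\kappa n$,
\[
 d_{TV}(\Bin(b,p),\Bin(b+1,p))=p\max_j\Pr[\Bin(b,p)=j]\le C\sqrt{p/n}.
\]
At a further cost of $C\sqrt{p/n}\,(\sqrt V+1)$, we may therefore replace the
filler count by an independent $\Bin(n-|Q|-\lfloor\E\Sigma\rfloor,p)$ variable.
Its law is the same for both signs.
\end{proof}

\begin{proof}[Proof of the lower bound in Thm.~\ref{thm:forecast}]
By Prop.~\ref{prop:root} we may assume that $(1+\eta)\gamma<1/2$ and that $m$ is
large. Fix $\eps\in(0,1/5]$ with $(1+\eps)^3/(1-\eps)\le1+\eta/2$, and put
\[
 p=\frac{(1+\eps)m}n,\qquad \beta=\frac{\eps}{u(2p)},\qquad
 k=\left\lceil\frac{\log m}{2\log(1+\eps)}\right\rceil,\qquad
 x=k\beta u(P).
\]
Then $p\le\min(0.6,2P)$ and $\beta\le1$. We also have
$u(P)/u(2p)\le2\gamma(1+\eps)/(1-\eps)$ and $\log(1+\eps)\ge\eps/(1+\eps)$, so
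\begin{equation}\label{eq:x}
 x\le\frac{(1+\eps)^2}{1-\eps}\,\gamma\log m+1 .
\end{equation}

\paragraph{A test function.}
With $\sigma=t/P$, let
\[
 g(t)=(1+\beta u(t))^{-k}\,\frac{\sigma^6}{(1+\sigma)^7}.
\]
The first factor is a constant times $(\sigma/(\sigma+\sigma_0))^k$, where
$\sigma_0=\beta/(P(1-\beta/2))$ and $k\sigma_0\le4x$. So $g$ is rational, has no
pole in $D$, and satisfies $g(0)=g'(0)=0$. Its logarithmic derivative in
$\sigma$ is
\[
 \frac{k\sigma_0}{\sigma(\sigma+\sigma_0)}+\frac6\sigma-\frac7{1+\sigma}.
\]
On $D$ we have $\Re\sigma\ge0$, so $|\sigma+\sigma_0|\ge|\sigma|$ and
$|1+\sigma|\ge\max(1,|\sigma|)$. For $1\le i\le3$, the $i$-th derivative of
$\log g$ in $\sigma$ thus has modulus at most $C(1+x)\max(1,|\sigma|^{-2i})$.
The second factor of $g$ has modulus at most $\min(|\sigma|^6,|\sigma|^{-1})$.
It follows that
\begin{equation}\label{eq:derivatives}
 P^i|g^{(i)}(t)|\le\frac{C(1+x)^3\,|1+\beta u(t)|^{-k}}{1+|t|/P}
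 \qquad(t\in D,\ 0\le i\le3).
\end{equation}

Write $g(1-y)=\sum_{s\ge0}d_sy^s$, so that $\sum d_s=\sum sd_s=0$. On $|y|=1$ we
have $|1+\beta u(1-y)|\ge1$, and the integral of $(1+|1-y|/P)^{-2}$ is at most
$CP$. Parseval's identity and~\eqref{eq:derivatives}, with $i=0,3$, give
$\sum(1+Ps)^6d_s^2\le CP(1+x)^6$. Since $\sum(1+Ps)^{-2}\le2/P$,
Cauchy--Schwarz gives
\begin{equation}\label{eq:mass}
 \sum_s(1+Ps)^2|d_s|\le C(1+x)^3 .
\end{equation}

Next write $g(p(1-y))=\sum_j\tilde d_jy^j$. On $|y|=1$ the real part of
$u(p(1-y))$ is $u(2p)$, so $|1+\beta u|^{-k}\le(1+\eps)^{-k}\le m^{-1/2}$.
Parseval's identity and~\eqref{eq:derivatives}, now with $i=1,3$, give
\begin{equation}\label{eq:thinned}
 \sum_{j\ge1}j^6\tilde d_j^{\,2}\le C(p/P)^2(1+x)^6/m .
\end{equation}

\paragraph{The priors.}
Let $\alpha>0$ be a small constant, to be chosen after the constants $C$ below,
and let $A=\alpha M/(1+x)^3$. Form $\lambda^0$ by putting intensity
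$\alpha m/j^4$ on the size $s_j=\lceil j/p\rceil-1$, for each $j\ge1$. Define
\[
 \lambda_s^\pm=\lambda^0_s+A\max(\pm d_s,0)\quad(s\ge1),\qquad
 G^\pm=G(\emptyset,\lambda^\pm).
\]
By~\eqref{eq:mass},
\[
 \sum s\lambda_s^+=\sum s\lambda_s^-\le C\alpha n,\qquad
 \sum s^2\lambda_s^\pm\le C\alpha n/p .
\]
The law $\Bin(s_j,p)$ has a mode at $j$ and mean less than $j$. By Markov's
inequality it gives mass at least $1/(4j)$ to $j$. Hence
$\tilde\lambda_j^-\ge\alpha m/(4j^5)$, while
$\tilde\lambda_j^+-\tilde\lambda_j^-=A\tilde d_j$. By~\eqref{eq:thinned}, the
Kullback--Leibler divergence of $\Pi_p(\lambda^+)$ from $\Pi_p(\lambda^-)$ is at
most
\[
 \sum_{j\ge1}(A\tilde d_j)^2/\tilde\lambda_j^-\le C\alpha .
\]
Apply Pinsker's inequality and Lemma~\ref{lem:priors} with $\kappa=1/4$. For
small $\alpha$ and large $m$, the two batches are at total variation distance at
most $1/2$.

\paragraph{The targets.}
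Let $X$ be the sum of $1-(1-P)^s$ over the Poisson cliques, where $s$ is the
size of the clique. Then $\Var X\le\sum Ps\lambda_s^\pm\le M$. With probability
at least $1-C\alpha$ these cliques fit into $n$ nodes, and then
$|F_{G^\pm}(P)-X|\le1$. By~\eqref{eq:binomial} and Chebyshev's inequality, with
probability at least $0.9$ the value $\bar r(M)$ lies within $7/\sqrt M$ of
$r^\pm=1-\E^\pm X/M$. The distance between these two centers is
\[
 \Gamma=\frac{Ag(P)}M\ge\frac{\alpha e^{-x}}{2^7(1+x)^3}
 \ge ce^{-(1+\eps)x}\ge c\,m^{-(1+\eta/2)\gamma},
\]
by~\eqref{eq:x}. Since $(1+\eta)\gamma<1/2$, we have $7/\sqrt M\le\Gamma/4$ for
large $m$.

Given any forecast, guess the sign whose center is nearer to it. Under one of
the priors this guess is wrong with probability at least $1/4$. Under that prior
the forecast errs by at least $\Gamma/4$ with probability at least $0.15$. Hence
$\risk\ge c\Gamma$.
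\end{proof}

\section{Controlling Processors Without Overshoot}\label{sec:control}

We return to the second goal of \S\ref{sec:goals}. The hybrid algorithm
of~\cite{VP} multiplies the batch size by a bounded factor at each update, so it
needs $\Omega(\log\mu)$ steps. Forecasts allow a factor of about $\log\mu$.
Concavity provides a second factor of the same size, because $\bar r$ must be
almost flat at most scales. No controller can do substantially better.

\begin{theorem}\label{thm:control}
Fix $0<\rho<\rho'<1$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] There is a controller that, on every graph and with probability at
  least $1-\delta$, never overshoots and has rise time at most
  \[
   (1+o(1))\,\frac{\log\mu}{2\log\log\mu}.
  \]
  Here $o(1)\to0$ as $\mu\to\infty$, uniformly in the graph.
\item[(ii)] Suppose a controller overshoots with probability at most $\delta$ on
  every graph. For all large $n$ there is a union of cliques with $\mu=n$ on
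  which, with probability at least $1-\sqrt\delta-o(1)$, its rise time is at
  least
  \[
   (1-\sqrt\delta-o(1))\,\frac{\log\mu}{2\log\log\mu}.
  \]
\end{itemize}
\end{theorem}

The controller is Algorithm~\ref{alg:control}. It builds an upper envelope $U$
for $\bar r$ from a forecast, and continues it along a secant.

\begin{algorithm}[ht]
\small
$b\leftarrow\min(m_0,n)$\;
\While{$b<n$}{
 Launch a batch of size $b$\;
 $m\leftarrow\lfloor b/2\rfloor$;\quad $\ell\leftarrow\log m$;\quad
 $M\leftarrow\lfloor m\ell/(\log\ell)^2\rfloor$\;
 Compute $\hat r$ from the first $m$ nodes
 (Prop.~\ref{prop:upper} with $\eta=1/2$)\;
 $U(x)\leftarrow\hat r(x)+1/\ell$\quad for $b\le x\le\min(n,2M)$\;
 $U(x)\leftarrow U(2M)+\frac{x-2M}{M}\bigl(\hat r(2M)-\hat r(M)+2/\ell\bigr)$
 \quad for $2M<x\le n$\;
 $b\leftarrow$ the largest $x$ with $U(x)\le\rho'$
 (unchanged if there is none)\;
 \lIf{$b<2M$}{leave the loop}
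}
Launch batches of size $b$ from now on\;
\caption{Forecast-and-secant controller}\label{alg:control}
\end{algorithm}

\begin{proof}[Proof of Thm.~\ref{thm:control}(i)]
Take $m_0$ large. Then $M>b$ and $4/\ell\le\rho'-\rho$ in every iteration, and
$b$ at least doubles whenever the loop continues. The probabilities
$\Pr[Z>1]\le Cm^{-c}$ from Prop.~\ref{prop:upper} therefore sum to at most
$\delta$. Assume that $Z\le1$ in every iteration.

For sizes up to $\min(n,2M)$ the exponent $\gamma$ is at least $m/(4M)$. So the
forecasts that are used err by at most $3e^{-(\log\ell)^2/8}\le1/\ell$. By
concavity (Cor.~\ref{cor:shape}), $U\ge\bar r$ wherever $U$ is defined. Hence
there is no overshoot.

If $b<\mu\le2M$, then $U(\mu)\le\rho+2/\ell\le\rho'$, and the next batch has
size at least $\mu$. If $\mu>2M$, let $d=\bar r(2M)-\bar r(M)$. Then
$U(2M)\le(\rho+\rho')/2$, and the slope of $U$ beyond $2M$ is at most
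$(d+4/\ell)/M$. The next size is therefore at least $2M$, and at least
\begin{equation}\label{eq:growth}
 \min\left\{n,\ \frac{cM}{d+1/\ell}\right\}.
\end{equation}
The intervals $[M,2M]$ of different iterations are disjoint, so the values of
$d$ sum to at most $1$.

Let $L=\log\mu$. By the doubling of $b$, only $O(L/\log^2L)$ iterations have
$\ell\le L/\log^2L$. At most $L/\log^2L$ iterations have $d\ge(\log^2L)/L$.
By~\eqref{eq:growth}, every other iteration with $b<\mu$ either reaches $\mu$ or
multiplies $b$ by at least $L^{2-o(1)}$. There are at most
$(1+o(1))L/(2\log L)$ of these.
\end{proof}

\subsection{Optimality of the Rise Time}

We build one random graph with a low conflict ratio. At each of many scales, it
cannot be told apart from a graph whose ratio is about to rise above $\rho'$.

\begin{proof}[Proof of Thm.~\ref{thm:control}(ii)]
Let $\kappa=\min(\rho,1-\rho')/5$, and put
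\[
 L=\lceil\log n\rceil,\qquad T=\lceil L^2\log L\rceil,\qquad
 J=\left\lfloor\frac{\log n}{\log T}\right\rfloor-2
 \sim\frac{\log n}{2\log\log n}.
\]

\paragraph{Matching moments.}
Let $X=\{1\}\cup\{Li^2:1\le i\le L\}$. For polynomials $f$ of degree at most
$L$, Lagrange interpolation gives
\[
 f(0)=\sum_{x\in X}w_xf(x),\qquad
 w_x=\prod_{x'\in X\setminus\{x\}}\frac{x'}{x'-x}.
\]
Here $w_1>0$, and
\[
 |w_{Li^2}|=\frac1{Li^2-1}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac4{Li^2}.
\]
Define $\pi^\pm(x)=\max(\pm w_x,0)$ on $X$, and set $\pi^-(0)=1$, $\pi^+(0)=0$.
These two measures have equal moments of orders $0,\dots,L$, and
$\pi^-(X)\le7/L$.

For a scale $j\in\{1,\dots,J\}$ let $a=T^j$ and $p=1/(40aL^2)$. Define
intensities, zero at all other sizes, by
\[
 \lambda^{j,\pm}_{1+ax}=(1-4\kappa)\,n\,\frac{\pi^\pm(x)}{1+ax}
 \qquad(x\in X\cup\{0\}).
\]
For large $n$ they satisfy the hypotheses of Lemma~\ref{lem:priors} with
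$V=CnaL$, so that $pV/n=O(1/L)$. Every size $s$ in their support has
$ps\le L/20$. Consider the expansion
\[
 \sum_s(\lambda^{j,+}_s-\lambda^{j,-}_s)(1-p+py)^s
 =\sum_{r\ge0}p^r(y-1)^r\sum_s(\lambda^{j,+}_s-\lambda^{j,-}_s)\binom sr .
\]
The terms with $1\le r\le L$ vanish, because $\binom sr/s$ is a polynomial in
$s$ of degree $r-1$. The coefficients of the positive powers of $y$ thus have
absolute sum at most
\[
 2n\sum_{r>L}\frac{(L/10)^r}{r!}\le2n\sum_{r>L}(e/10)^r=o(1).
\]
This sum bounds $d_{TV}(\Pi_p(\lambda^{j,+}),\Pi_p(\lambda^{j,-}))$.

Let $b_j=\lfloor n/(80L^2T^j)\rfloor$ for $0\le j\le J$. For $j\geq1$ we have
$b_j\le np/2$ and $np\ge T^2/(40L^2)\to\infty$. By Lemma~\ref{lem:priors},
batches of size $b_j$ in $G(Q,\lambda^{j,+})$ and $G(Q,\lambda^{j,-})$ are at
distance $o(1)$. This is uniform in $j$ and in $Q$ with $|Q|\le\kappa n$.

\paragraph{The hard graph.}
Take $\mathrm{Poisson}((1-4\kappa)n)$ isolated nodes. For each scale $j$, add an
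independent \emph{layer} of Poisson cliques with intensities $\lambda_s^{j,-}$,
$s>1$. Complete the graph with a filler clique as before, and call it $G^*$.

The layers have expected total size at most $7nJ/L=o(n)$. So with probability
$1-o(1)$ they contain at most $\kappa n$ nodes in all, and $G^*$ has at least
$(1-5\kappa)n$ isolated nodes. Then $\bar r(n)\le\rho$ and $\mu=n$. Conditioned
on the union $Q$ of the layers other than the $j$-th, $G^*$ has the law of
$G(Q,\lambda^{j,-})$.

\paragraph{Few scales are skipped.}
Let $E_j$ be the event that the sum of the batch sizes passes, in one step, from
at most $b_j$ to more than $b_{j-1}$. The batch that does this has size
$M\ge c(n/a)\log L$, which exceeds $m_0$ for large $n$.

Suppose $|Q|\le\kappa n$. Every realization of $G(Q,\lambda^{j,+})$ is either
complete or the union of $Q$ and at most $n/a+1$ cliques. On such a graph,
\[
 \bar r(M)\ge1-\kappa-\frac{n/a+1}{M}>\rho'
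\]
for large $n$. There $E_j$ implies an overshoot, so it has probability at most
$\delta$.

The size of a batch is chosen before the batch is seen. So $E_j$ is decided by
observations that involve at most $b_j$ distinct nodes. These can be simulated
from one batch of size $b_j$: draw the labels of the successive batches, and
assign each new label to the next unused node. It follows that
$\Pr[E_j]\le\delta+o(1)$ on $G^*$, uniformly in $j$.

By Markov's inequality, with probability at least $1-\sqrt\delta-o(1)$ we have
$\mu=n$ and at most $\sqrt\delta J$ of the events $E_j$ occur. In that case the
sum of the batch sizes must visit at least $(1-\sqrt\delta)J$ of the disjoint
intervals $(b_j,b_{j-1}]$ before a batch of size $n$ is launched. Averaging over
$G^*$ gives a fixed graph with the stated property.
\end{proof}

\section{Conclusions and Future Work}

Versaci and Pingali showed that unions of cliques are the worst case for the
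value of the conflict ratio. We have shown that they are also a worst case for
forecasting it, at the level of exponents. We have also determined the leading
term of the optimal rise time, in the limit of small overshoot probability.

We do not know whether the bound of Thm.~\ref{thm:stable} can be made
independent of $N$. This would be a step towards removing $\eta$ from
Thm.~\ref{thm:forecast}. Our controller is an asymptotic construction: its
constant $m_0$ is large, and we have not tested it on real workloads. Conflict
graphs that change as tasks commit are not covered by our analysis.

\begin{thebibliography}{99}
\small
\bibitem{Babenko} K.~I. Babenko. Best approximations to a class of analytic
  functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 22, 1958.
\bibitem{BFS} G.~Blelloch, J.~Fineman, J.~Shun. Greedy sequential maximal
  independent set and matching are parallel on average. \emph{SPAA}, 2012.
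\bibitem{CHK} K.~Censor-Hillel, E.~Haramaty, Z.~Karnin. Optimal dynamic
  distributed MIS. \emph{PODC}, 2016. arXiv:1507.04330.
\bibitem{Eriksson} E.~Eriksson. The unseen species problem revisited.
  arXiv:2602.08769, 2026.
\bibitem{FP} Y.~Fan, J.~K. Percus. Duality for random sequential adsorption on a
  lattice. \emph{Combin. Probab. Comput.} 1, 1992.
\bibitem{GT} I.~J. Good, G.~H. Toulmin. The number of new species, and the
  increase in population coverage, when a sample is increased.
  \emph{Biometrika} 43, 1956.
\bibitem{KW} J.~M. Klusowski, Y.~Wu. Estimating the number of connected
  components in a graph via subgraph sampling. arXiv:1801.04339.
\bibitem{KMMS} M.~Krivelevich, T.~M\'esz\'aros, P.~Michaeli, C.~Shikhelman.
  Greedy maximal independent sets via local limits. \emph{Random Structures
  Algorithms} 64, 2024.
\bibitem{Kulkarni} M.~Kulkarni, M.~Burtscher, R.~Inkulu, K.~Pingali,
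  C.~Ca\c{s}caval. How much parallelism is there in irregular applications?
  \emph{PPoPP}, 2009.
\bibitem{MT} S.~Mahabadi, J.~Tarnawski. Improved sublinear algorithms for
  maximal independent set and metric Steiner forest. arXiv:2610.06053, 2026.
\bibitem{OSW} A.~Orlitsky, A.~T. Suresh, Y.~Wu. Optimal prediction of the number
  of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 2016.
\bibitem{PS} M.~D. Penrose, A.~Sudbury. Exact and approximate results for
  deposition and annihilation processes on graphs. \emph{Ann. Appl. Probab.} 15,
  2005.
\bibitem{PW} Y.~Polyanskiy, Y.~Wu. Dualizing Le Cam's method for functional
  estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{Shaikh} M.~Shaikh. Variance of random greedy independent sets in
  triangle-free graphs. arXiv:2609.14826, 2026.
\bibitem{VV} G.~Valiant, P.~Valiant. Estimating the unseen: an
  $n/\log(n)$-sample estimator for entropy and support size, shown optimal via
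  new CLTs. \emph{STOC}, 2011.
\bibitem{VP} F.~Versaci, K.~Pingali. Processor allocation for optimistic
  parallelization of irregular programs. arXiv:1201.3778, 2012.
\bibitem{WY} Y.~Wu, P.~Yang. Sample complexity of the distinct elements problem.
  \emph{Math. Stat. Learn.} 1, 2018.
\bibitem{YYI} Y.~Yoshida, M.~Yamamoto, H.~Ito. An improved constant-time
  approximation algorithm for maximum matchings. \emph{STOC}, 2009.
\end{thebibliography}

\end{document}
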